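\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Mp}{\mathfrak{M}}
\newcommand{\ve}[1]{\underline{#1}}
\newcommand{\dotprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the Accumulation Points of Alternating Least Squares:\\
A Short Proof under a Rank Condition}
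\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating least squares is a standard method for minimising a positive
definite quadratic function over a multilinear tensor format. Espig,
Hackbusch and Khachatryan showed that, with minimum norm updates, every
accumulation point of the computed tensors is critical, provided that the
parameters are bounded and satisfy a rank condition. We give a short proof
of their theorem under the same assumptions. It needs no formula for the
update, no gradient estimate and no continuity of pseudoinverses. Its tools
are the theorem of Pythagoras and the fact that the rank of a matrix cannot
increase in a limit. An explicit format with four components shows that the
rank condition cannot be omitted.
\end{abstract}

{\bf Keywords}: alternating least squares, tensor format, critical point,
minimum norm solution, block coordinate descent.

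{\bf MSC}: 15A69, 65K05, 90C26.

\section{Introduction}

Tensors of high order are usually too large to be stored entry by entry.
One works instead with a few small arrays on which the tensor depends
multilinearly, see \cite{Hackbusch,KoldaBader}. Let
$\Vp=\bigotimes_{\nu=1}^d\R^{m_\nu}$ carry the Euclidean inner product, let
$A$ be symmetric and positive definite on $\Vp$, and let
$b\in\Vp\setminus\{0\}$. Given a multilinear map
$U:P_1\times\dots\times P_L\to\Vp$, the task is to minimise
\begin{equation}\label{eq:F}
 F:=f\circ U,\qquad
 f(v):=\frac{1}{\|b\|^2}\Big[\frac12\dotprod{Av}{v}-\dotprod{b}{v}\Big].
\end{equation}
The alternating least squares (ALS) method minimises $F$ over one component
at a time, in cyclic order. If there are several minimisers, it takes the
one of smallest norm.

ALS is a block coordinate descent method, and Powell \cite{Powell} showed
that such methods can cycle among non-stationary points. The classical
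positive results need two blocks only, a convexity property, or unique block
minimisers, see \cite{Bertsekas,GS} and the review in \cite{PengVidal}. For
tensor formats, local convergence is treated in \cite{RU,Uschmajew12}.
Uschmajew \cite[Theorem 13]{Uschmajew15} proved convergence to a stationary
point when the matrices of the subproblems are uniformly injective. The main
theorem of Espig, Hackbusch and Khachatryan \cite[Theorem 4.13]{EHK} allows
these matrices to have kernels. It states that every accumulation point of
the computed tensors is critical if the parameters are bounded and the ranks
of the matrices are preserved at certain limit points of smallest norm
(assumption A2 below).

We know of no proof of this theorem other than the original one. That proof
writes the update explicitly in a L\"owdin basis and derives a gradient
estimate from bounds on Ritz values \cite[Lemmas 4.8 and 4.12]{EHK}. It
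further uses the convergence of the pseudoinverse solutions
\cite[Remark 4.7]{EHK}. With these tools it shows that the $L+1$
simultaneous limits of a whole sweep coincide.

Our proof dispenses with all of these steps. Fix an accumulation point
$\bar v$, and let $K_\mu$ be the set of those limit points of the parameters,
taken directly after the update of component $\mu$, which represent $\bar v$.
The $\mu$-th partial gradient vanishes on $K_\mu$, because it vanishes exactly
after each such update. So we only have to find one point common to all
$K_\mu$. A point of smallest norm in their union will do, as we show by
comparing two consecutive iterates. The minimum norm rule is carried to the
limit by adding one column to a matrix and comparing ranks.

Two ideas are taken from \cite{EHK}: to consider a limit point of smallest
norm, which is already built into A2, and to split a component orthogonally
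along a kernel. That consecutive tensors approach each other is known from
\cite{Mohlenkamp} and \cite[Lemma 4.14]{EHK}. Passing a limit point from one
block to the next is the classical pattern of \cite{Bertsekas,GS}. No result
of these papers is used below.

Section~\ref{sec:format} fixes the notation, and Section~\ref{sec:ALS}
collects the properties of one micro-step. The theorem is proved in
Section~\ref{sec:conv}, where we also recover the result of \cite{EHK} on
isolated accumulation points. Section~\ref{sec:example}, on which the proof
does not depend, gives a bounded ALS sequence whose tensors converge to a
non-critical point.

\section{Tensor Format Representations}\label{sec:format}

We write $\N_L:=\{1,\dots,L\}$ and $\|v\|_A^2:=\dotprod{Av}{v}$.

\begin{defn}[Tensor Format]
Let $P_1,\dots,P_L$ be finite-dimensional Euclidean spaces, and equip
$P:=P_1\times\dots\times P_L$ with the norm
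$\|\ve p\|^2=\sum_\mu\|p_\mu\|^2$. A \emph{tensor format} is a multilinear
map $U:P\to\Vp$. For $\ve p\in P$ and $\mu\in\N_L$ we define the linear map
\[
 W_\mu(\ve p):P_\mu\to\Vp,\qquad
 x\mapsto U(p_1,\dots,p_{\mu-1},x,p_{\mu+1},\dots,p_L).
\]
\end{defn}

The canonical format and the tensor train format are examples. Linear maps
are identified with their matrices in orthonormal bases. The matrix
$W_\mu(\ve p)$ is continuous in $\ve p$ and independent of $p_\mu$. The
partial gradient of $F$ with respect to $p_\mu$ is
\begin{equation}\label{eq:grad}
 F'_\mu(\ve p)=-\|b\|^{-2}\,W_\mu(\ve p)^T\big(b-A\,U(\ve p)\big).
\end{equation}

\section{Orthogonality Relations of the ALS Method}\label{sec:ALS}

\begin{defn}[ALS Method]
Choose $\ve p_1\in P$. Given $\ve p_k=(p_1^k,\dots,p_L^k)$, put
$\ve p_{k,0}:=\ve p_k$. For $\mu=1,\dots,L$ put
$W_{k,\mu}:=W_\mu(\ve p_{k,\mu-1})$, let $p_\mu^{k+1}$ be the minimiser of
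$x\mapsto f(W_{k,\mu}x)$ of smallest norm, and put
\[
 \ve p_{k,\mu}:=(p_1^{k+1},\dots,p_\mu^{k+1},p_{\mu+1}^k,\dots,p_L^k).
\]
Finally, $\ve p_{k+1}:=\ve p_{k,L}$. The represented tensors are
$v_k:=U(\ve p_k)$ and $v_{k,\mu}:=U(\ve p_{k,\mu})$.
\end{defn}

Our $\ve p_{k,\mu}$ is called $\ve g_{k,\mu}$ in the proof of
\cite[Theorem 4.13]{EHK}.

\begin{lemma}\label{lem:step}
For every $\mu\in\N_L$ the following holds:
\begin{itemize}
 \item[(i)] $b-Av_{k,\mu}\perp\range W_{k,\mu}$, that is,
            $F'_\mu(\ve p_{k,\mu})=0$,
 \item[(ii)] $p_\mu^{k+1}\perp\ker W_{k,\mu}$,
 \item[(iii)] $\|v_{k,\mu}-v_{k,\mu-1}\|_A^2
   =2\|b\|^2\big(f(v_{k,\mu-1})-f(v_{k,\mu})\big)\to0$ as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) is the normal equation. The minimisers form a translate of
$\ker W_{k,\mu}$, which gives (ii). The difference $v_{k,\mu-1}-v_{k,\mu}$
lies in $\range W_{k,\mu}$. By (i), the linear term vanishes when we expand
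$f(v_{k,\mu-1})$ about $v_{k,\mu}$, and this is the identity in (iii). Since
$f$ is bounded below and never increases along the iteration, its decrements
tend to zero.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\begin{defn}[Critical Points, Accumulation Points]
The set of \emph{critical points} is
\[
 \Mp:=\{U(\ve p):\ \ve p\in P,\ F'(\ve p)=0\}.
\]
We denote by $\Ap(v_k)$ the set of accumulation points of $(v_k)_{k\in\N}$.
For an infinite set $J\subseteq\N$, let $\Ap_J\subseteq P$ be the set of all
accumulation points of the sequences $(\ve p_{k,\mu})_{k\in J}$,
$0\le\mu\le L-1$.
\end{defn}

The following assumptions are those of \cite[Assumption 4.6]{EHK}, with the
quantifiers written out.

\begin{assumption}\leavevmode
\begin{itemize}
 \item[\bf(A1)] The sequence $(\ve p_k)_{k\in\N}$ is bounded.
 \item[\bf(A2)] A1 holds, and for every infinite $J\subseteq\N$ there is an
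 element $\ve p^*$ of smallest norm in $\Ap_J$ such that
 $\rank W_{k,\mu}=\rank W_\mu(\ve p^*)$ for all $\mu\in\N_L$ and all
 sufficiently large $k\in J$.
\end{itemize}
\end{assumption}

Under A1 the sequences $(\ve p_{k,\mu})_{k\in\N}$ and $(v_k)_{k\in\N}$ are
bounded as well. The rank condition enters through the following
observation.

\begin{lemma}\label{lem:rank}
Let $W_k\to W$ be matrices with $\rank W_k\le\rank W$, and let $x_k\to x$ be
vectors with $x_k\perp\ker W_k$. Then $x\perp\ker W$.
\end{lemma}

\begin{proof}
Since $x_k\in\range W_k^T$, the augmented matrices $[\,W_k^T,\,x_k\,]$ have
rank at most $\rank W$. Vanishing minors vanish in the limit, so the same
bound holds for $[\,W^T,\,x\,]$. Hence $x\in\range W^T=(\ker W)^\perp$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.13]{EHK}}]\label{thm:main}
If the ALS sequence satisfies A2, then $\Ap(v_k)\subseteq\Mp$ and
$\dist(v_k,\Mp)\to0$ as $k\to\infty$.
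\end{theorem}

\begin{proof}
Let $\bar v\in\Ap(v_k)$. For $0\le\mu\le L$, let $K_\mu$ be the set of
accumulation points $\ve p$ of $(\ve p_{k,\mu})_{k\in\N}$ with
$U(\ve p)=\bar v$. Then $K_L=K_0$, and $K:=\bigcup_\mu K_\mu$ is compact and
non-empty by A1. For $\mu\in\N_L$, Lemma~\ref{lem:step}(i) gives $F'_\mu=0$
on $K_\mu$. Thus $\bar v\in\Mp$ follows once we have a point common to all
$K_\mu$.

\emph{Choice of the point.} Take an element of smallest norm in $K$. It is
the limit of some $(\ve p_{k,\nu})_{k\in J}$ with $0\le\nu<L$, so it lies in
$\Ap_J$. Moreover, $\Ap_J\subseteq K$ by Lemma~\ref{lem:step}(iii).
Therefore the point $\ve p^*$ which A2 provides for $J$ also has smallest
norm in $K$. By A2 for the set $\N$, each $\rank W_{k,\mu}$ is eventually
constant in $k$. Hence
\begin{equation}\label{eq:rank}
 \rank W_{k,\mu}=\rank W_\mu(\ve p^*)
 \qquad\text{for all $\mu\in\N_L$ and all large $k$.}
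\end{equation}

\emph{If $\ve p^*\in K_{\mu-1}$, then $\ve p^*\in K_\mu$.} Choose a
subsequence along which $\ve p_{k,\mu-1}\to\ve p^*$ and $\ve p_{k,\mu}$
converges, say to $\ve q$. Along it, $W_{k,\mu}\to W:=W_\mu(\ve p^*)$. The
points $\ve p^*$ and $\ve q$ differ at most in component $\mu$, and
$U(\ve q)=U(\ve p^*)$ by Lemma~\ref{lem:step}(iii). Thus $\ve q\in K_\mu$
and $p^*_\mu-q_\mu\in\ker W$. On the other hand, $q_\mu\perp\ker W$ by
Lemma~\ref{lem:step}(ii), Eq.~\eqref{eq:rank} and Lemma~\ref{lem:rank}.
Consequently,
\[
 \|\ve p^*\|^2=\|\ve q\|^2+\|\ve p^*-\ve q\|^2 .
\]
As $\ve p^*$ has smallest norm in $K$, we obtain $\ve p^*=\ve q\in K_\mu$.

Since $K_L=K_0$, this implication leads from any of the sets to all the
others. So $\ve p^*$ lies in every $K_\mu$, and $\bar v\in\Mp$. Finally,
every subsequence of the bounded sequence $(v_k)_{k\in\N}$ has an
accumulation point, which lies in $\Mp$. Hence $\dist(v_k,\Mp)\to0$.
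\end{proof}

\begin{remark}
It is enough to assume the rank condition for those $J$ along which $(v_k)$
converges. Indeed, Eq.~\eqref{eq:rank} is used only along index sets $I$ on
which $v_k\to\bar v$. For such a set it follows from A2 applied to $J$ and
to $J\cup I$.
\end{remark}

For completeness we add the statement on convergence of the whole sequence,
\cite[Theorem 4.21]{EHK}. The argument is classical and goes back to
Ostrowski \cite{Ostrowski}. It does not need A1.

\begin{theorem}\label{thm:isolated}
If $\bar v$ is an isolated point of $\Ap(v_k)$, then $v_k\to\bar v$.
\end{theorem}

\begin{proof}
For every small $\varepsilon>0$, the compact shell
$\{v:\varepsilon\le\|v-\bar v\|\le2\varepsilon\}$ contains no accumulation
point. So it contains $v_k$ for only finitely many $k$. By
Lemma~\ref{lem:step}(iii), $\|v_{k+1}-v_k\|<\varepsilon$ for large $k$. For
large $k$, therefore, $\|v_k-\bar v\|<\varepsilon$ implies
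$\|v_{k+1}-\bar v\|<\varepsilon$. The first of these inequalities holds for
infinitely many $k$, and hence for all large $k$.
\end{proof}

\begin{corollary}
If A2 holds and $\Mp$ is discrete, then $(v_k)_{k\in\N}$ converges to a
critical point.
\end{corollary}

\begin{proof}
The set $\Ap(v_k)$ is non-empty by A1 and discrete by
Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:isolated}.
\end{proof}

\begin{remark}[Rate of Convergence]
The estimate for angles which accompanies \cite[Theorem 4.21]{EHK} also
follows from Lemma~\ref{lem:step}. Let $L\ge2$ and $v_k\to\bar v\neq0$. For
large $k$, the numbers $t_{k,\mu}:=|\tan\angle[\bar v,v_{k,\mu}]|$ are
defined.

Suppose that one of them is zero, so that $v_{k,\mu}=\lambda\bar v$ with
$\lambda\ne0$. By (i), both $v_{k,\mu}$ and $\bar v$ satisfy
$\dotprod{b-Av}{v}=0$, whence $\lambda=1$. Then $f$ has reached its limit,
and by (iii) all later tensors equal $\bar v$.

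Otherwise, let $\ve p:=\ve p_{k,\mu-1}$, and let $\nu$ be the component
updated last. Let $M$ be the linear map
$x\mapsto W_\mu(p_1,\dots,p_{\nu-1},x,p_{\nu+1},\dots,p_L)^Tb$. The
iteration matrix of \cite{EHK} is
\[
 N:=W_{k,\mu}\,(W_{k,\mu}^TAW_{k,\mu})^+\,M\,W_\nu(\ve p)^+ ,
\]
where $+$ denotes the pseudoinverse. By (ii) we have
$W_\nu(\ve p)^+v_{k,\mu-1}=p_\nu$. Since $Mp_\nu=W_{k,\mu}^Tb$, it follows
that $Nv_{k,\mu-1}=v_{k,\mu}$. The numbers $q^{(s)}$ and $q^{(c)}$ of
\cite{EHK} compare the lengths of the components of $Nv_{k,\mu-1}$ and
$v_{k,\mu-1}$ orthogonal and parallel to $\bar v$, respectively. So
$q^{(s)}/q^{(c)}=t_{k,\mu}/t_{k,\mu-1}$. With
$q_\mu:=\limsup_k q^{(s)}/q^{(c)}$ we get
\[
 t_{k,\mu}\le(q_\mu+\varepsilon)\,t_{k,\mu-1}
 \qquad\text{for every $\varepsilon>0$ and all large $k$.}
\]
The estimate is printed in \cite{EHK} without $\varepsilon$. As $q_\mu$ is a
limit superior, we read it asymptotically and claim only this form.
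\end{remark}

\section{An Example}\label{sec:example}

One might hope to simplify further by dropping the rank condition. The
following example, in the spirit of Powell \cite{Powell}, shows that this is
impossible for general formats. Its format is constructed for the purpose,
and we make no such claim for the canonical or the tensor train format.

\begin{proposition}
There are a tensor format with $L=4$ in $\Vp=\R^2\otimes\R^2$, a tensor $b$,
and an ALS sequence for $A=\mathrm{Id}$ such that A1 holds and
$v_k\to\bar v$ with $\dist(\bar v,\Mp)\ge1$.
\end{proposition}

\begin{proof}
Identify $\Vp$ isometrically with $\R\times\C\times\R$, and let
$b:=(1,0,1)$. With $y:=1-i$ and $z:=1+2i$, define
\[
 e:=(s+t)(y\alpha+z\beta)+i(t-s)(z\alpha+y\beta),\qquad
 g:=\sigma(1-st)+\tau(1+st).
\]
Both functions are affine in each of the four groups of real variables
$(\alpha,\sigma)$, $s$, $(\beta,\tau)$, $t$. Hence
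\[
 U\big(c_1(1,\alpha,\sigma),\,c_2(1,s),\,c_3(1,\beta,\tau),\,c_4(1,t)\big)
 :=c\,(1,e,g),\qquad c:=c_1c_2c_3c_4,
\]
extends to a multilinear map on $\R^3\times\R^2\times\R^3\times\R^2$.
Consider the table
\[
\begin{array}{c|ccccc}
 n&0&1&2&3&4\\ \hline
 (\alpha,s,\beta,t)&(8,1,4,1)&(2,1,4,1)&(2,-1,4,1)&(2,-1,1,1)&(2,-1,1,-1)\\
 e_n&24&12+12i&12i&-6+6i&-6
\end{array}
\]
and continue it by letting column $n+4$ arise from column $n$ through
$(\alpha,s,\beta,t)\mapsto(\alpha/4,-s,\beta/4,-t)$. This map multiplies $e$
by $-1/4$. Therefore $e_n=24\big(\frac{1+i}2\big)^n$ and
$e_{n-1}-e_n=-ie_n$ for all $n\ge1$.

Start ALS in column $0$ with $\sigma=\tau=0$ and all $c_\mu=1$. We show by
induction that micro-step $n$ leads to column $n$, with $\sigma=\tau=0$ and
$c=1/(1+|e_n|^2)$. We have $st=1$ whenever the first component is updated,
and $st=-1$ whenever the third is. So in every micro-step, $g$ vanishes
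identically as a function of the active component. The range of the current
matrix $W_{k,\mu}$ is thus spanned by $(1,e_n,0)$ and
$(0,e_{n-1}-e_n,0)$. The second vector is orthogonal to the first and to
$b$. Hence the new tensor, the projection of $b$ onto this range, is
\[
 (1,e_n,0)/(1+|e_n|^2).
\]
The kernel of $W_{k,\mu}$ is trivial for $\mu=2,4$, and it is the third
coordinate axis for $\mu=1,3$. The minimum norm rule therefore keeps
$\sigma=\tau=0$, which completes the induction.

From $n=1$ on, $c$ increases to $1$. The factors $c_\mu$ are then positive
and non-decreasing with product at most $1$, so they are bounded. Thus A1
holds, and $v_k\to\bar v:=(1,0,0)$.

Now let $v=U(\ve p)$ with $F'(\ve p)=0$, and suppose that the first entry of
$v$ is non-zero. Then $\ve p$ has the form used in the definition of $U$,
with $c\neq0$. By Eq.~\eqref{eq:grad}, the residual $b-v$ is orthogonal to
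$\partial_\sigma U+\partial_\tau U=(0,0,2c)$. So every critical point has
first entry $0$ or last entry $1$, and $\dist(\bar v,\Mp)\ge1$.
\end{proof}

In this example $\rank W_{k,2}=2$ for all $k$, whereas $\rank W_2(\ve p)=1$
at every accumulation point $\ve p$ of the parameters.

\end{document}
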